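# Prediction versus Interpretation in the Functional ANOVA Model: A Limit on All Priors That Ignore Covariate Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional ANOVA models such as ANOVA-BART are meant both to predict well and to recover individual components. Yet the known guarantee for a main effect is only the slow rate of the highest-order interaction. We show that the cause lies neither in the proof nor in the particular prior. Suppose the regression function is $\alpha$-smooth with interactions up to order $d$, and the covariate density is $\beta$-smooth with $0\le\beta<\alpha$. Consider all priors that use at most the marginal empirical distributions of the covariates and whose posteriors concentrate at the nearly minimax rate. We prove that the best rate they can achieve for a component of order $s$ is
$$n^{-\alpha/(2\alpha+s)}\vee n^{-(\alpha+\beta)/(2\alpha+d)},$$
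up to subpolynomial factors. The lower bound assumes nothing about the form of the prior. For densities that are only bounded, it holds at a fixed truth and shows that the published componentwise rate of ANOVA-BART is sharp. We also construct a prior that uses the joint design and breaks this barrier for all affected components at once, while keeping the optimal prediction rate.

## 1 Introduction

Bayesian Additive Regression Trees (BART, Chipman et al., 2010) are widely used for prediction, and their posteriors concentrate at nearly minimax rates (Ročková and van der Pas, 2020). To make such models interpretable, Park, Kong and Kim (2025) introduced ANOVA-BART, which represents each component of the functional ANOVA decomposition by its own sum of identifiable trees. For interactions up to order $d$ and smoothness $\alpha\le1$, they obtained the rate $n^{-\alpha/(2\alpha+d)}$, up to a logarithm, for the regression function and for each component.

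This leaves open the question that matters most for interpretation. A main effect is a function of one variable, so one hopes to learn it at the oracle rate $n^{-\alpha/(2\alpha+1)}$. If the global rate is the right one, a single high-order interaction degrades every main-effect plot. Would a sharper analysis, or a better prior, remove the loss?

The aim of this paper is to answer this question for all priors of the usual kind. We call a prior *marginal* if it depends on the data at most through the marginal empirical distributions of the covariates. This covers ANOVA-BART, tree priors with splits at sample quantiles, and every data-free prior, including Gaussian processes, neural networks and hierarchical mixtures. The table gives the rates for a component of order $s$, ignoring subpolynomial factors. Its last column is the case of a main effect with Lipschitz pairwise interactions and a bounded density ($\beta=0$).

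| | Rate | Example |
|---|---|---|
| Guarantee of Park et al. (2025) | $n^{-\frac{\alpha}{2\alpha+d}}$ | $n^{-1/4}$ |
| Best possible over all marginal priors that predict optimally | $n^{-\frac{\alpha}{2\alpha+s}}\vee n^{-\frac{\alpha+\beta}{2\alpha+d}}$ | $n^{-1/4}$ |
| Adjusted prior of Section 3, which also predicts optimally | $n^{-\frac{\alpha}{2\alpha+s}}\vee n^{-\frac{\alpha+\beta}{2\beta+d}}$ | $n^{-1/3}$ |

The last row shows that the data contain enough information to beat the second row. Hence the lower bound cannot come from a minimax testing argument, and it has to use Bayes' rule itself. We use two facts. First, a concentrated posterior cannot resolve fine patterns in the joint density of the covariates. Second, the posterior mean is a gradient field in the response, so its circulation around a closed loop of regression functions is zero. On a suitable loop, these facts force every marginal prior to have an omitted-variable bias.

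The rest of the paper is arranged as follows. Section 2 fixes the setting, and Section 3 constructs two priors. Section 4 states the results and compares them with earlier work, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

We observe
$$Y_i=f_0(X_i)+e_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with unknown density $q$ on $[0,1]^p$, and the $e_i$ are independent $N(0,1)$ errors, independent of the covariates. The integers $2\le d\le p$ are fixed.

### 2.1 Notation

Let $\mu_n$ be the empirical distribution of the covariates, with marginals $\mu_{n,j}$, and put $\nu=\prod_j\mu_{n,j}$. We write $\mu\psi=\int\psi\,d\mu$. The $L_2$ norms under $\mu_n$, $\nu$ and Lebesgue measure are $\|\cdot\|_n$, $\|\cdot\|_\nu$ and $\|\cdot\|_2$, and similarly for inner products. Prediction error is measured both in and out of sample by
$$\|u\|_*=\max(\|u\|_n,\|u\|_\nu).$$

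The norm $\|\cdot\|_{\mathcal H^\alpha}$ is the Hölder norm with $\lceil\alpha\rceil-1$ derivatives, including the supremum norm, and $\|\cdot\|_{\mathcal H^0}=\|\cdot\|_\infty$. The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and one posterior draw $f$. The posterior mean is $\hat f$. Constants $C$, and those hidden in $\lesssim$, do not depend on $n$ or on the prior.

### 2.2 Functional ANOVA model

Let $\nu_j$ be the operator that averages $x_j$ over $\mu_{n,j}$. The components of a function $f$ under the empirical identifiability condition of Park et al. (2025) are
$$f_S=\prod_{j\in S}(\mathrm{Id}-\nu_j)\prod_{j\notin S}\nu_j\,f,\qquad S\subseteq[p].$$
They are orthogonal in $L_2(\nu)$. We put $f_{[k]}=\sum_{|S|=k}f_S$ and decompose $f_0$ in the same way. Using the population marginals for $f_0$ would change $f_{0,S}$ only by $O_{\mathbb P}(n^{-1/2})$.

Fix $0\le\beta<\alpha$, $L>1$ and $F>0$. Let $\Theta$ be the set of pairs $(f_0,q)$ that satisfy:

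- **(J.1)** $q\ge1/L$ and $\|q\|_{\mathcal H^\beta}\le L$.
- **(J.2)** $f_0$ is a sum of functions of at most $d$ variables, and $\|f_0\|_{\mathcal H^\alpha}\le F$.

Park et al. (2025) work with $\beta=0$ and $\alpha\le1$. We write
$$\epsilon_{n,s}=n^{-\frac{\alpha}{2\alpha+s}},\qquad \epsilon_n=\epsilon_{n,d},\qquad b_n=n^{-\frac{\alpha+\beta}{2\alpha+d}}.$$
Throughout, $\ell=\ell_n$ is a sequence with $\log n\le\ell=n^{o(1)}$.

### 2.3 ANOVA-BART and marginal priors

ANOVA-BART is a prior on sums of *identifiable binary-product trees*. These are multiples of
$$\prod_{j\in S}\{\mathbb I(x_j\le s_j)+\mathfrak a_j\mathbb I(x_j>s_j)\},$$
where $s_j$ lies between two order statistics and $\mathfrak a_j$ centres the $j$th factor under $\mu_{n,j}$. This prior is therefore a function of $\nu$.

A sequence of priors $\pi_n$ is **marginal** if $\pi_n$ depends on the data only through $\nu$. Its support is unrestricted, and it may depend on $n,\alpha,\beta,d,L,F$. Adding an independent prior on $q$ does not change the posterior of $f$, so that case is included.

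A sequence of priors is **prediction-optimal** if, for some $\ell$,
$$\sup_\Theta\ \mathbb E\big[\|f-f_0\|_*\,\mathbb I(\|f-f_0\|_*>\ell\epsilon_n)\big]=O(\epsilon_n^2).\tag{1}$$
For uniformly bounded priors, it suffices that the expected posterior mass outside the ball of radius $\ell\epsilon_n$ be $O(\epsilon_n^2)$.

## 3 Two priors on the functional ANOVA model

### 3.1 Choice of the sieve

Let $\mathcal V_0$ be the constants on $[0,1]$. For $l\ge1$, let $\mathcal V_l$ be the piecewise polynomials of degree less than $\alpha$ on $2^l$ equal intervals, and put $\mathcal V_{-1}=\{0\}$. Given a product measure, define the orthogonal blocks
$$\mathcal W_{\mathbf l}=\bigotimes_j(\mathcal V_{l_j}\ominus\mathcal V_{l_j-1}),\qquad \mathbf l\in\mathbb N_0^p.$$
The *order* of $\mathbf l$ is its number of nonzero entries.

For a bandwidth $h$, put $\delta_k=\epsilon_{n,k}\vee h^{\alpha+\beta}$. Let $\Lambda$ consist of all $\mathbf l$ of order at most $d$ such that either $2^{-|\mathbf l|_\infty}\ge h$, or
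$$2^{-\alpha|\mathbf l|_\infty-\beta|\mathbf l_{S^c}|_\infty}\ge\delta_{|S|}\quad\text{for some }S\text{ with }|S|\le d.\tag{2}$$
Set $V=\bigoplus_{\mathbf l\in\Lambda}\mathcal W_{\mathbf l}$. Since $\Lambda$ is downward closed, $V$ does not depend on the product measure. For $\alpha\le1$, its elements are a constant plus a sum of identifiable binary-product trees with dyadic splits.

### 3.2 Prior distribution

Each prior is the standard Gaussian distribution on $(U,\|\cdot\|_2)$ for a subspace $U\subseteq V$. Its posterior is Gaussian and can be sampled exactly.

**Plain prior.** Take $h=n^{-1/(2\alpha+d)}$ and $U=V$. This prior does not use the data.

**Adjusted prior.** Take $h=n^{-1/(2\beta+d)}\log^2n$. Now $V$ is too large for good prediction, so we keep only its coarse part and the directions through which confounding acts.

Form the blocks under $\nu$ and let $V_k=\{v_{[k]}:v\in V\}$. Let $V_k^0\subseteq V_k$ be the sum of the blocks of order $k$ with $2^{-\alpha|\mathbf l|_\infty}\ge\delta_k$. For $k=0,\dots,d$, define recursively
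$$U_k=V_k^0+\sum_{j<k}\{v_{[k]}:v\in\mathcal R_j\},\qquad \mathcal M_k=\bigoplus_{j\le k}U_j\oplus\bigoplus_{j>k}V_j.$$
Here $\mathcal R_k$ is the orthogonal complement of $\{v\in\mathcal M_k:v_{[k]}=0\}$ in $(\mathcal M_k,\langle\cdot,\cdot\rangle_n)$. This is the step that uses the joint design. Finally, put $U=\bigoplus_kU_k$. On the negligible event that $\|\cdot\|_n$ is not a norm on $V$, take $U=V$.

## 4 Posterior concentration rate

### 4.1 Lower bounds for all marginal priors

Put $A=15+18\alpha/d$.

**Theorem 4.1 (Unavoidable bias of each component).** *Let $|S|\le d$. Every marginal sequence of priors that satisfies (1) obeys, for all large $n$,*
$$\sup_\Theta\ \mathbb E\|\hat f_S-f_{0,S}\|_\nu\ \ge\ \sup_\Theta\ \big|\mathbb E\langle\hat f_S-f_{0,S},g\rangle_\nu\big|\ \ge\ \ell^{-A}b_n .$$
*Here $g$ is a fixed smooth function of $x_S$ with $|g|\le1$, which does not depend on the prior.*

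The bound concerns the bias of the Bayes estimator for one fixed linear contrast. If $\beta<\min(\alpha,d/2)$, this bias is polynomially larger than $n^{-1/2}$, however smooth $f_0$ is.

The next theorem needs no concentration hypothesis, and its truth does not change with $n$. It always covers $\beta=0$.

**Theorem 4.2 (Failure at a fixed truth).** *Let $1\le s=|S|\le d$ and $\beta<\alpha s/(s+6\alpha)$. For every marginal sequence of priors and every $\ell$, there is a pair $(f_0,q)\in\Theta$, with $\int f_0=0$ and uniform marginals, such that*
$$\liminf_{n\to\infty}\ \mathbb P\big\{\|f-f_0\|_*\le\ell\epsilon_n,\ \ \|f_S-f_{0,S}\|_\nu\le\ell^{-A}b_n\big\}=0 .$$

Suppose the posterior concentrates around this $f_0$ at rate $\ell\epsilon_n$. Then, along a subsequence, credible sets for $f_S$ of any fixed level either miss the truth or have diameter at least $\ell^{-A}b_n$, with probability tending to one.

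For data-free priors, both theorems also hold with $\nu$ replaced by the product of the population marginals (Remark B.2).

**Corollary 4.3 (The rate of ANOVA-BART is sharp).** *Let $\alpha\le1$, $\beta=0$ and $1\le|S|\le d$. Consider the ANOVA-BART prior of Park et al. (2025, Section 5), truncated to $\|f\|_\infty\le\xi$ with $\xi>2^{p+d}F$. There is a fixed pair $(f_0,q)$ that satisfies their assumptions and for which*
$$\liminf_{n\to\infty}\ \mathbb P\big\{\|f_S-f_{0,S}\|_\nu\le\epsilon_n(\log n)^{-2A}\big\}=0 .$$

For a main effect, $\|\cdot\|_\nu$ is exactly the empirical norm of their Theorem 5.2.

### 4.2 Upper bounds

**Theorem 4.4 (Posterior concentration rate of each component).** *Both priors of Section 3 satisfy (1) with $\ell=(\log n)^d$. For every $S$ with $s=|S|\le d$,*
$$\sup_\Theta\big(\mathbb E\|f_S-f_{0,S}\|_\nu^2\big)^{1/2}\lesssim(\log n)^{C}\times\begin{cases}\epsilon_{n,s}\vee n^{-\frac{\alpha+\beta}{2\alpha+d}}&\text{for the plain prior,}\\ \epsilon_{n,s}\vee n^{-\frac{\alpha+\beta}{2\beta+d}}&\text{for the adjusted prior.}\end{cases}$$

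No estimator beats $\epsilon_{n,s}$, even when the other components are known (Stone, 1982). Theorems 4.1 and 4.4 therefore identify $\epsilon_{n,s}\vee b_n$ as the best rate over all prediction-optimal marginal priors, up to a factor $n^{o(1)}$. Within the range $\beta<\alpha$, such a prior can attain the oracle exponent if and only if
$$\beta\ge\frac{\alpha(d-s)}{2\alpha+s}.$$
Whenever this inequality fails, the adjusted prior is polynomially better than every one of them.

### 4.3 Comparison with earlier results

Regularizing a nuisance function is known to bias a correlated target. Rice (1986) showed this for partial splines, and Hahn et al. (2020) discuss it for BART as *regularization-induced confounding*. Castillo (2012), Castillo and Rousseau (2015) and Linero (2024) exhibit bias for particular families of priors. These results leave open that some other prior avoids the problem. Maleki et al. (2026) list the gap between posterior concentration and functional estimation as an open direction.

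The closest general results are due to Robins and Ritov (1997) and Ritov et al. (2014). In the Robins–Ritov example, a likelihood-based method fails because it discards a known design, without which the problem cannot be solved. Here the design is unknown to every method. Ritov et al. also argue that natural priors fail in the partially linear model, and that in white noise every prior fails for *some* linear functional. Here the functional is fixed before the prior is chosen, and the exponent is exact. Hoffmann et al. (2015) give lower bounds for arbitrary priors, but on the posterior mass left outside a ball.

On the frequentist side, Horowitz et al. (2006) and Wahl (2014) reach oracle rates by undersmoothing the nuisance components in a first stage. Ferrere et al. (2026) study additive models under unknown dependent designs. Our lower bounds show that a single posterior from a marginal prior cannot in general imitate two-stage estimation.

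The adjusted prior builds on the idea of adding least favourable directions to the model (van der Laan and Rubin, 2006; Hahn et al., 2020; Ray and van der Vaart, 2020). Its recursion treats all components together, and our lower bounds show that some use of the joint design is necessary.

## 5 Conclusion

When the covariate density is rough, the slow componentwise rate of ANOVA-BART is shared by every prior that predicts optimally and ignores the dependence among the covariates. Letting the prior see the joint design gives a polynomial improvement, using trees of the same form.

Several questions remain. First, the lower bound is proved only for $\beta<\alpha$, and its fixed-truth version for a smaller range. Second, the priors of Section 3 use $\alpha$, $\beta$ and $d$, and we do not claim that the adjusted rate is minimax when it is slower than the oracle rate. Third, the proofs use Gaussian errors, and it would be useful to treat other exponential families.

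---

# Supplementary Material

## A Conditioning on the marginals

In this section $q$ has uniform marginals and $1/L\le q\le L$. For $\mathbf i\in[n]^p$, let $X_{\mathbf i}=(X_{i_1,1},\dots,X_{i_p,p})$, so that $\nu\psi=n^{-p}\sum_{\mathbf i}\psi(X_{\mathbf i})$. Each $X_{\mathbf i}$ has density at most $L^p$, and it is uniform when the entries of $\mathbf i$ are distinct. Put $z=n(\nu q-1)_+$, and let $\mathbb E_{\rm unif}$ denote expectation under the uniform design.

**Lemma A.1.**

(a) *For nonrandom $\psi$, $\mathbb E(\nu\psi-\int\psi)^2\lesssim\|\psi\|_2^2/n$. Moreover, $\mathbb Ez\lesssim1$.*

(b) *If $\psi\ge0$ is determined by $\nu$, then $\mathbb E\mu_n\psi\lesssim\mathbb E\nu\psi$.*

(c) *If $\psi>0$ is determined by $\nu$ and $\sup\psi\le R\inf\psi$, then*
$$\mathbb E_{\rm unif}\Big[\prod_i\psi(X_i)\,\Big|\,\nu\Big]\le(e^2n)^{Rp}(\nu\psi)^n .$$

*Proof.* (a) Expand the square as an average over pairs $(\mathbf i,\mathbf i')$. Terms with $2p$ distinct indices have mean zero, and the others form a fraction $O(1/n)$. For $\psi=q$, terms with $2p-1$ distinct indices also have mean zero, because $q-1$ integrates to zero when any one coordinate is held fixed. Hence $\mathbb E(\nu q-1)^2\lesssim n^{-2}$.

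(b) Exchange $X_{1,j}$ with $X_{i_j,j}$ for every $j$. This preserves Lebesgue measure and $\nu$, and it changes the joint density by a factor of at most $L^{2p+2}$. Thus $\mathbb E\psi(X_1)\le L^{2p+2}\mathbb E\psi(X_{\mathbf i})$. Now average over $\mathbf i$.

(c) Given $\nu$, the $p$ coordinates are arranged by independent uniform permutations. Averaging over the first permutation gives, after scaling, $\operatorname{per}(a)/n!$ for a matrix $a$ with entries in $[1/R,1]$. Let $r_i\ge n/R$ be its row sums and $k_i=\lceil r_i\rceil$.

Brègman's theorem (1973) states that a $0$–$1$ matrix with row sums at most $k_i$ has permanent at most $\prod_i(k_i!)^{1/k_i}$. The permanent is linear in each row, and $\{x\in[0,1]^n:\sum_jx_j\le k_i\}$ has $0$–$1$ vertices. So the same bound holds for $a$.

Using $k!\le ek(k/e)^k$, $k_i\le r_i(1+R/n)$ and $n!\ge(n/e)^n$, we obtain
$$\operatorname{per}(a)/n!\le(e^2n)^R\prod_i(r_i/n).$$
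Thus $\psi$ is replaced by $\nu_1\psi$ at the cost of a factor $(e^2n)^R$. Repeat this for the other coordinates. ∎

Write $u=f-f_0$, $u_i=u(X_i)$ and $\mathcal L(f)=\exp\sum_i(e_iu_i-u_i^2/2)$. A *test map* is a map $f\mapsto\psi_f$ that is determined by $\nu$ and satisfies $|\psi_f|\le1$. For any test map and any probability measure $Q$ determined by $\nu$,
$$\mathbb E\int\exp\big\{n\mu_n\psi_f-n\nu(q\psi_f)-nL\nu(\psi_f^2)-z\big\}\,\mathcal L(f)\,Q(df)\le n^C.\tag{A.1}$$
Indeed, integrating out the errors removes $\mathcal L$. Then change to the uniform design, apply Lemma A.1(c) to $qe^{\psi_f}$, and use $e^\psi\le1+\psi+\psi^2$.

The next lemma is a change-of-measure bound in the spirit of the PAC-Bayesian inequalities of Catoni (2007).

**Lemma A.2.** *Let the prior be marginal and $G=\{\|u\|_*\le\epsilon\}$. Consider $N$ test maps with $\|\psi_f^{(k)}\|_\nu\le\epsilon$ on $G$, and assume $\log(Nn)\lesssim n\epsilon^2$. Then*
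$$\mathbb E\Big[\mathbb I_G\max_k\big\{\mu_n\psi_f^{(k)}-\nu(q\psi_f^{(k)})\big\}_+\Big]\lesssim\epsilon^2 .$$

*Proof.* Let $Q$ be the prior conditioned on $\{\|u\|_\nu\le\epsilon\}$. Samples for which this set has prior mass zero contribute nothing. On $G$, the posterior is bounded by $e^{\mathcal E}\mathcal L\,dQ$, where $\mathcal E=(-\log\int\mathcal L\,dQ)_+$. Jensen's inequality gives
$$\mathcal E\le\tfrac12\sum_i\int u_i^2\,dQ+\Big|\sum_ie_i\int u_i\,dQ\Big|,$$
so $\mathbb E\mathcal E\lesssim n\epsilon^2$ by Lemma A.1(b). Put
$$\Xi=n\max_k\big\{\mu_n\psi_f^{(k)}-\nu(q\psi_f^{(k)})\big\}-nL\epsilon^2-z-\mathcal E-\log(Nn^C).$$
By (A.1), $\mathbb E\,\mathbb I_Ge^\Xi\le1$. Hence $\mathbb E\,\mathbb I_G\Xi_+\le1$, which proves the claim. ∎

## B Proofs of Theorems 4.1 and 4.2

### B.1 Overall strategy

We add the same random fine-scale pattern to $f_0$ and to $q$, as in the lower bounds of Robins et al. (2009). In contrast to that work, the pattern is not chosen to be statistically undetectable. Proposition B.1 shows that a concentrated posterior nevertheless fails to fit it. Consequently, the sample inner product and the ANOVA inner product of the error with a smooth function differ by a known amount. Sections B.4 and B.5 show that, along a closed loop of truths, the sample inner product cannot absorb this difference.

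### B.2 Construction of the truths

Fix $T\supseteq S$ with $|T|=d$. A *base pair* is a pair $(f_*,q_*)\in\Theta$ with the following properties:

- Both Hölder norm bounds are strict.
- $\int f_*=0$, and $q_*$ has uniform marginals.
- $q_*=1$ on $\{x_S\in[0,a]^S\}$ for some $a\in(0,1]$.

An example is $(0,1)$. Constants in this section may depend on the base pair.

Fix $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$, $\int\chi=0$ and $\chi=1$ on $[1/4,1/2]$. The *bump* on a cube is the tensor product of copies of $\chi$, rescaled to that cube.

Let $M$ be a positive integer with $M\le n^{1/(2\alpha+d)-\kappa}$ for some $\kappa>0$. Split $[0,a]^S$ into $m=M^s$ equal cubes, with bumps $g_1,\dots,g_m$. Each $g_j$ equals one on a cube $C_j$ of side $a/(4M)$, the image of $[1/4,1/2]^S$. If $S=\emptyset$, take $m=1$ and $g_1=1$.

Put $\epsilon=\ell\epsilon_n$. Split the sets $C_j\times[0,a]^{T\setminus S}$ into $K\asymp\ell n\epsilon^2$ equal cubes in total, with bumps $B_1,\dots,B_K$. For $\lambda\in\{\pm1\}^K$, let $W_j$ be the sum of $\lambda_kB_k$ over the cubes in the $j$th set, and let $W=\sum_jW_j$. Then
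$$g_jW=W_j,\qquad\int W_j^2=w/m,$$
where $w>0$ is a constant. For $\sigma\in\mathbb R^m$, write $g_\sigma=\sum_j\sigma_jg_j$ and $W_\sigma=\sum_j\sigma_jW_j$.

Define
$$\eta=\frac{K^{-\alpha/d}}{\ell},\qquad\gamma=\frac{\eta}{\ell\epsilon},\qquad c=\gamma^4K^{-\beta/d},\qquad b=c\eta,\qquad t=\gamma^2K.$$
Then $\gamma\asymp\ell^{-3-3\alpha/d}$, $t=n^{d/(2\alpha+d)+o(1)}$ and $m=o(t)$. Also $b=b_nn^{-o(1)}$, and $b/\ell\ge\ell^{-A}b_n$ for large $n$. Since $\beta<\alpha$, the ratio $\epsilon^2/b$ is polynomially small and $cn\ge\sqrt n$.

For $\omega\in(\mathbb R/2\pi\mathbb Z)^m$ and an amplitude $D$, put $\tau_j=\sin\omega_j$ and
$$\bar f_\omega=f_*+D\sum_j\cos\omega_j\,g_j,\qquad f_\omega=\bar f_\omega+\eta W_\tau,\qquad q_\lambda=q_*+cW .$$
The three perturbations have Hölder norms $O(DM^\alpha)$, $O(1/\ell)$ and $O(\gamma^4)$. So $(f_\omega,q_\lambda)\in\Theta$ for large $n$, provided that $DM^\alpha\to0$. The marginals of $q_\lambda$ are uniform because $d\ge2$.

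From now on $\lambda$ is uniform and the truth is $(f_\omega,q_\lambda)$. We write
$$u=f-f_\omega,\qquad v=f-\bar f_\omega,\qquad G=\{\|u\|_*\le\epsilon\}.$$
For given $f$, the function $v$ does not involve $\lambda$. On $G$ we have $\|v\|_*\le2\epsilon$.

### B.3 The posterior does not fit the pattern

**Proposition B.1.** *Let*
$$\Delta=\sum_{j=1}^m\Big|\langle u,g_j\rangle_n-\langle u_S,g_j\rangle_\nu+\frac{bw}{m}\sin\omega_j\Big| .$$
*Then $\mathbb E[\Delta\,\mathbb I_G]\lesssim b/\ell$, uniformly over $\omega$ and over marginal priors.*

*Proof.* **(STEP 1) Reduction.** We have $q_\lambda g_\sigma=g_\sigma+cW_\sigma$ and $u=v-\eta W_\tau$. Hence $\Delta$ is the maximum over $\sigma\in\{\pm1\}^m$ of
$$\big\{\mu_n(ug_\sigma)-\nu(q_\lambda ug_\sigma)\big\}+\big\langle u,g_\sigma-(g_\sigma)_S\big\rangle_\nu-b\sum_j\sigma_j\tau_j\Big(\nu W_j^2-\frac wm\Big)+c\,\nu(vW_\sigma).$$
On $G$, each of the first three terms contributes $O(\epsilon^2)$ in expectation:

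- In the first, clip $u$ to $[-1,1]$, which changes $u$ pointwise by at most $u^2$. Then apply Lemma A.2 for fixed $\lambda$, with $N=2^m$.
- In the second, $\|g_\sigma-(g_\sigma)_S\|_\nu\le\sum_{i\in S}\|\nu_ig_\sigma\|_\nu$. For every $\sigma$, $|\nu_ig_\sigma|$ is at most the sum of the absolute sample means of the $M$ univariate bumps. This sum has expectation at most $\sqrt{M/n}\le\epsilon$.
- In the third, Lemma A.1(a) gives the bound $Cb\sqrt{m/n}\lesssim\epsilon^2$.

Let $\Gamma(f)=\max_\sigma\nu(vW_\sigma)$, which is at most $2\epsilon$ on $G$. Since $c\gamma\epsilon=b/\ell$, it remains to find a constant $C_1$ such that
$$\mathbb P\{G,\ \Gamma(f)>C_1\gamma\epsilon\}\lesssim\gamma.\tag{B.1}$$

**(STEP 2) A reference measure that is nearly independent of $\lambda$.** Generate the design as follows. Put each index in a set $I$ independently with probability $2c$. Draw $X_i$ from $q_*$ if $i\notin I$, and from $q'_\lambda=q_*+W/2$ if $i\in I$. Let $\nu_I$ be the product of the empirical marginals of $(X_i)_{i\in I}$, and let
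$$\mathcal G=\sigma\big(I,\ (X_i,e_i)_{i\notin I},\ \nu_I\big).$$
Both $\nu$ and the prior are $\mathcal G$-measurable. With $v_i=v(X_i)$, so are the set
$$\mathcal B=\Big\{f:\ \|v\|_\nu\le2\epsilon,\ \ \sum_{i\notin I}v_i^2\le4n\epsilon^2,\ \ |I|\,\nu_I(v^2\wedge t)\le\gamma t\Big\}$$
and the probability measure
$$Q(df)\propto\mathbb I_{\mathcal B}(f)\exp\Big\{\sum_{i\notin I}(e_iv_i-v_i^2/2)\Big\}\pi_n(df).$$
Samples with $\pi_n(\mathcal B)=0$ give $\mathcal B$ no posterior mass, and we ignore them in Steps 4 and 5. The posterior conditioned on $\mathcal B$ is proportional to $\mathcal L_1\,dQ$, where
$$\log\mathcal L_1(f)=Z(f)+\sum_{i\in I}(e_iu_i-u_i^2/2),\qquad Z(f)=\eta\sum_{i\notin I}W_\tau(X_i)v_i .$$

Let $\Omega_1\in\mathcal G$ be the event that $cn\le|I|\le4cn$ and that, for all $k$,
$$\nu B_k^2\le C/K,\qquad\sum_{i\notin I}B_k(X_i)^2\le Cn/K.$$
Let $\Omega=\Omega_1\cap\{|I|(\nu_Iq'_\lambda-1)\le1/\gamma\}$. Chernoff bounds for the cell counts, and Lemma A.1(a) applied to the subsample $I$, give $\mathbb P(\Omega^c)\lesssim\gamma$.

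Now change the design of the subsample to the uniform one and apply Lemma A.1(c) to $q'_\lambda$. For every $\Phi(\lambda,\mathcal G)\ge0$, this yields
$$\mathbb E[\Phi\,\mathbb I_\Omega]\le n^Ce^{1/\gamma}\sup_{\Omega_1}E_\lambda\Phi\le e^{t}\sup_{\Omega_1}E_\lambda\Phi,\tag{B.2}$$
where $E_\lambda$ averages over uniform signs with $\mathcal G$ held fixed.

Fix $\mathcal G$ in $\Omega_1$ and $f\in\mathcal B$. Both $\nu(vW_\sigma)$ and $Z(f)$ are linear in $\lambda$. By the Cauchy–Schwarz inequality on each cube, their squared coefficients sum to at most $C\epsilon^2/K$ and $C\eta^2n^2\epsilon^2/K\asymp t$, respectively. Hoeffding's inequality therefore gives
$$E_\lambda\mathbb I(\Gamma>C_1\gamma\epsilon)\le2^me^{-C_1^2t/C},\qquad E_\lambda e^{xZ}\le e^{Cx^2t}\quad(x\in\mathbb R).\tag{B.3}$$

**(STEP 3) The posterior draw lies in $\mathcal B$.** On $G$, only the last constraint in $\mathcal B$ can fail. Given $\lambda$, the data and $f$, the events $\{i\in I\}$ are independent, with probabilities $2cq'_\lambda(X_i)/q_\lambda(X_i)\le6c$.

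Put $\psi=v^2\wedge t$. Let $\psi_{jk}$ be its $\nu$-average over all coordinates other than $j$ and $k$. When $|I|\ge cn$,
$$|I|\,\nu_I\psi\le(cn)^{1-p}\sum_{\mathbf i\in I^p}\psi(X_{\mathbf i}).$$
Separate the tuples with $p$, $p-1$ and fewer distinct entries. The conditional expectation of the right side is then at most a constant times
$$cn\,\nu\psi+\sum_{j<k}\mu_n\psi_{jk}+\frac{t}{cn}.$$

On $G$, the first term is at most $4cn\epsilon^2\lesssim\gamma^2t$. The test map $\psi_{jk}/t$ takes values in $[0,1]$, and its $\nu$-mean is at most $4\epsilon^2/t$ on $G$. So Lemma A.2 gives $\mathbb E[\mathbb I_G\,\mu_n\psi_{jk}]\lesssim t\epsilon^2$. Both $\epsilon^2$ and $1/(cn)$ are $o(\gamma^2)$. Markov's inequality now gives
$$\mathbb P\{G,\ f\notin\mathcal B\}\lesssim\gamma.$$

**(STEP 4) The denominator.** Given $\mathcal G$, draw an auxiliary function from $Q$, independently of everything else. In this step $u$, $v$ and $Z$ refer to that function.

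Apply Lemma A.1(b) to the subsample, conditionally on $I$, $\lambda$ and the other observations. It gives $\mathbb E\sum_{i\in I}(v_i^2\wedge t)\lesssim\gamma t$. Thus $\sum_{i\in I}v_i^2<t$ except with probability $O(\gamma)$. On this event and $\Omega$,
$$\sum_{i\in I}u_i^2\le2t+2|I|\eta^2\lesssim t.$$
By Chebyshev's inequality, $\sum_{i\in I}e_iu_i\ge-t$ except with further probability $O(1/t)$. By (B.2) and (B.3), $Z\ge-Ct$ on $\Omega$ except with probability $e^{-t}$.

Hence $\mathcal L_1\ge e^{-Ct}$ with probability $1-O(\gamma)$. By Markov's inequality, with probability $1-O(\gamma)$ this bound holds on a set of $Q$-measure at least $1/2$. In that case $\int\mathcal L_1\,dQ\ge e^{-Ct}/2$.

**(STEP 5) The numerator.** Integrate out $(e_i)_{i\in I}$, and then use (B.2), the Cauchy–Schwarz inequality and (B.3):
$$\mathbb E\Big[\mathbb I_\Omega\int\mathbb I(\Gamma>C_1\gamma\epsilon)\,\mathcal L_1\,dQ\Big]\le e^{Ct}\big(2^me^{-C_1^2t/C}\big)^{1/2}.$$
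Recall that $m=o(t)$. For large $C_1$, Step 4 therefore gives $\mathbb P\{f\in\mathcal B,\ \Gamma>C_1\gamma\epsilon\}\lesssim\gamma$. Together with Step 3, this proves (B.1). ∎

**Remark B.2.** For a data-free prior, one may replace $\nu$ and $\nu_I$ by Lebesgue measure throughout Sections A and B. Lemma A.1 then follows at once from independence. Step 3 is also immediate, because $4|I|\epsilon^2\le\gamma t$ on $\Omega_1$. Nothing else changes.

### B.4 Proof of Theorem 4.1

For a fixed design and fixed errors, define
$$\Psi(\phi)=\log\int\exp\big\{n\langle f,\phi+e\rangle_n-n\|f\|_n^2/2\big\}\,\pi_n(df).$$
This is a finite, smooth function of $(\phi(X_i))_{i\le n}$. Its gradient with respect to $\langle\cdot,\cdot\rangle_n$ is $n$ times the posterior mean under the truth $\phi$.

Take the base pair $(0,1)$, with $M=m=1$, $D=1/\ell$ and $g=g_1$. Then
$$\frac{d}{d\omega}\Big\{\frac{\Psi(f_\omega)}n-\frac{\|f_\omega\|_n^2}2\Big\}=\big\langle\hat f-f_\omega,\ -D\sin\omega\,g+\eta\cos\omega\,W\big\rangle_n .$$
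The left side integrates to zero over the circle. Let $\omega$ be uniform. Condition (1) gives $\mathbb E\|u\|_n\lesssim\epsilon$, so
$$\mathbb E\big[\sin\omega\,\langle u,g\rangle_n\big]=\frac\eta D\,\mathbb E\big[\cos\omega\,\langle u,W\rangle_n\big]=O(\ell\epsilon^2)=o(b).$$

Outside $G$ we have $\Delta\le3\|u\|_*$. Hence (1) and Proposition B.1 give $\mathbb E\Delta=o(b)$. Since $\mathbb E\sin^2\omega=1/2$,
$$\mathbb E\big[\sin\omega\,\langle u_S,g\rangle_\nu\big]=\frac{bw}2+o(b).$$
So for some $(\omega,\lambda)$ the bias is at least $bw/4$ in absolute value, and this exceeds $\ell^{-A}b_n$ for large $n$. The first inequality of the theorem is the Cauchy–Schwarz inequality. ∎

### B.5 Proof of Theorem 4.2

A single loop controls only an average, which could be driven by rare events. We now take $m$ large, so that every non-negligible set of parameters $\omega$ nearly contains a whole loop.

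Fix a base pair, and put
$$\vartheta=\epsilon/b,\qquad D=\ell\vartheta\epsilon,\qquad N=\lceil\ell^2\vartheta^2\rceil,\qquad M=\lceil(\ell^7\vartheta^6)^{1/s}\rceil .$$
Here $\vartheta=n^{\beta/(2\alpha+d)+o(1)}$. The condition on $\beta$ implies $DM^\alpha\to0$ and $\beta<s/6$. Thus $M$ is admissible in Section B.2, and $nb^2$ grows polynomially.

**(STEP 1) The set of good parameters is small.** Fix $\lambda$, the errors, and a design with $\max_j\mu_ng_j^2\le C/m$. By a Chernoff bound, such designs have probability tending to one. Let $\Pi_\omega$ be the posterior under the truth $f_\omega$. Define
$$H_\omega=\Big\{f:\ \|u\|_*\le\epsilon,\ \ \sum_j\Big|\langle u,g_j\rangle_n+\frac{bw}m\sin\omega_j\Big|\le\frac{bw}4\Big\}$$
and $\mathcal A=\{\omega:\Pi_\omega(H_\omega)\ge1/\ell\}$. We claim that, for large $n$, the uniform measure of $\mathcal A$ is less than $1/\ell$.

Suppose not. The distance to $\mathcal A$ on the flat torus is 1-Lipschitz, so its variance is at most one by the Poincaré inequality. It vanishes on $\mathcal A$, so its second moment is at most $1+\ell$. By averaging over $\bar\omega$, we find a loop $\bar\omega^k=\bar\omega+(2\pi k/N)(1,\dots,1)$, indexed by $k$ modulo $N$, and points $\omega^k\in\mathcal A$ with
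$$\frac1N\sum_k|\omega^k-\bar\omega^k|^2\le3\ell .$$
Put $\zeta_k=m^{-1/2}(|\omega^k-\bar\omega^k|+|\omega^{k+1}-\bar\omega^{k+1}|)$. Then $\sum_k\zeta_k\lesssim1/(\ell\vartheta)$ and $\sum_k\zeta_k^2\lesssim1/N$.

Write $f_k=f_{\omega^k}$ and $\partial_k=f_{k+1}-f_k$. Since $\omega^k\in\mathcal A$,
$$\Psi(f_{k+1})-\Psi(f_k)=\log\int e^{n\langle f,\partial_k\rangle_n}\,d\Pi_{\omega^k}\ge-\log\ell+n\inf_{H_{\omega^k}}\langle f,\partial_k\rangle_n .$$
Sum over the loop and use $\sum_k\langle f_k,\partial_k\rangle_n=-\frac12\sum_k\|\partial_k\|_n^2$. This gives a form of cyclic monotonicity (Rockafellar, 1966):
$$\sum_k\inf_{H_{\omega^k}}\langle f-f_k,\partial_k\rangle_n\le\frac12\sum_k\|\partial_k\|_n^2+\frac{N\log\ell}n.\tag{B.4}$$

A Taylor expansion, with $|W_j|\le|g_j|$ and $\eta\le D$, gives
$$\partial_k=-\frac{2\pi D}N\sum_j\sin\omega_j^k\,g_j+R_k,\qquad\|R_k\|_n\lesssim\frac D{N^2}+D\zeta_k+\frac\eta N .$$
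Note that $Db=\ell\epsilon^2$. The right side of (B.4) is therefore $O(D^2/N+N\log\ell/n)=o(Db)$, and $\epsilon\sum_k\|R_k\|_n\lesssim Db/\ell$.

By the definition of $H_\omega$, the left side of (B.4) is at least
$$2\pi Dbw\Big(\frac1{Nm}\sum_{k,j}\sin^2\omega_j^k-\frac14\Big)-O(Db/\ell).$$
The double average is $1/2+o(1)$, because it equals $1/2$ on the exact loop. This contradicts (B.4), and the claim follows.

**(STEP 2) Bad truths exist near every base pair.** Let $\omega$ be uniform. By Step 1, $\mathbb P(f\in H_\omega)\le2/\ell+o(1)$. We also have $\sum_j|\langle u_S,g_j\rangle_\nu|\le\|u_S\|_\nu$. Hence, for large $n$, Proposition B.1 gives
$$\mathbb P\{G,\ \|u_S\|_\nu\le b/\ell\}\le\mathbb P(f\in H_\omega)+\mathbb P\{G,\ \Delta>bw/8\}\to0 .$$

Let $\varphi_n(f_0,q)$ be the probability in the theorem. We have found pairs $(f_{\omega_n},q_{\lambda_n})$ that converge uniformly to the base pair and along which $\varphi_n\to0$. For large $n$ they are themselves base pairs, since $W$ vanishes when $x_S\in[0,a/(4M)]^S$.

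**(STEP 3) A fixed truth.** We use a category argument, as Freedman (1965) did for inconsistency. Let $\mathbb X\subseteq\Theta$ be the closure of the base pairs in the supremum norm. It is a complete metric space, and its elements have $\int f_0=0$ and uniform marginals.

The law of the data is continuous on $\mathbb X$ in total variation, and the event defining $\varphi_n$ is closed in $f_0$. By Fatou's lemma, $\varphi_n$ is upper semicontinuous. So each set $\bigcup_{n\ge k}\{\varphi_n<1/k\}$ is open, and it is dense by Step 2. By Baire's theorem these sets have a common point, and $\liminf_n\varphi_n=0$ at that point. ∎

## C Proof of Corollary 4.3

Take the pair given by Theorem 4.2 with $\ell=\log^2n$. Its density is bounded above and below and has uniform marginals. The population components of $f_0$ are Hölder smooth and bounded by $2^dF$, and its intercept is zero. So the assumptions of Park et al. (2025) hold. It suffices to show that $\mathbb P\{\|u\|_*\le\ell\epsilon_n\}\to1$.

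Put $\epsilon'=\epsilon_n\log n$. Their Theorem 5.1 gives $\mathbb P\{\|u\|_n\le\epsilon'\}\to1$. Their Section B.5 shows that, with probability tending to one,
$$\pi_n\big\{\|u\|_\infty\le C\epsilon_n\sqrt{\log n}\big\}\ge e^{-Cn\epsilon_n^2\log n}.$$
By Jensen's inequality, $\int\mathcal L\,d\pi_n\ge e^{-n\epsilon'^2}$ with probability tending to one.

Apply (A.1) with $Q=\pi_n$ and $\psi_f=-u^2/\{2L^2(\xi+F)^2\}$. For this map,
$$-\nu(q\psi_f)-L\nu(\psi_f^2)\ge\nu|\psi_f|/(2L).$$
On the set $\{\|u\|_n\le\epsilon',\ \|u\|_\nu>\epsilon'\log n\}$, the exponent in (A.1) is therefore at least $n\epsilon'^2\log^2n/C-z$. Since $z=O_{\mathbb P}(1)$, the posterior mass of this set tends to zero. ∎

## D Proof of Theorem 4.4

For both choices of $h$ and all large $n$,
$$n^{-1/(2\beta+d)}\log^2n\le h\le n^{-1/(2\alpha+d)},\qquad\delta_0\le\dots\le\delta_d=\epsilon_n.$$
The Lebesgue projection of $f_0$ onto $\mathcal V_x^{\otimes p}$ is a sum of functions of at most $d$ variables. By Taylor's theorem, its uniform error is $O(2^{-\alpha x})$. We use this fact repeatedly.

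### D.1 Dimension and equivalence of norms

Let $\mathbf l$ have order $k$ and satisfy (2). We may shrink $S$ to lie in the support of $\mathbf l$, so that $s=|S|\le k$. Put $x=|\mathbf l|_\infty$ and $y=|\mathbf l_{S^c}|_\infty$. Then $|\mathbf l|_1\le sx+(k-s)y$, where $0\le y\le x$ and $\alpha x+\beta y\le\log_2(1/\delta_s)$. Checking the vertices of this triangle gives
$$2^{|\mathbf l|_1}\le\delta_s^{-s/\alpha}\vee\delta_s^{-k/(\alpha+\beta)}\le n\epsilon_{n,k}^2\vee h^{-k}.$$
The final bound is clear for the other members of $\Lambda$. Hence
$$N_V:=\sum_{\mathbf l\in\Lambda}2^{|\mathbf l|_1}\lesssim(\log n)^dh^{-d}\le n/\log^2n .$$

For the plain prior, put $U_k=V_k$. For the adjusted prior, $\dim\mathcal R_k=\dim U_k$ and $\dim V_k^0\lesssim n\epsilon_{n,k}^2$. In both cases we obtain, by induction on $k$ in the second,
$$\dim U_k\lesssim(\log n)^dn\epsilon_{n,k}^2.\tag{D.1}$$

Every $v\in V$ satisfies $\|v\|_\infty^2\lesssim N_V\|v\|_2^2$. Apply the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) to an $L_2(q)$-orthonormal basis of $V$. The empirical Gram matrix has its spectrum in $[1/2,3/2]$, except with probability at most $2\dim V\,e^{-n/(CN_V)}$. This is smaller than every power of $1/n$.

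Call the good event $\Omega$. On $\Omega$, the norms $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on $V$. So is $\|\cdot\|_\nu$. Indeed, $V$ contains the finest univariate space used in each coordinate, and equivalence of inner products passes to tensor products.

### D.2 Bias of the population projection

In this subsection, norms, inner products and blocks refer to the product $q^{\rm ind}$ of the population marginals. The ratio $r=q/q^{\rm ind}$ is bounded below and has bounded $\mathcal H^\beta$ norm.

Let $P$ be the orthogonal projection onto $V$, and let $P_q$ be the projection onto $V$ in $L_2(q)$. Fix $S$. Let $E_l$ project the variables in $S^c$ onto $\mathcal V_l^{\otimes S^c}$, and put $\Delta_l=E_l-E_{l-1}$ with $E_{-1}=0$. These operators commute with $P$.

**Lemma D.1.** *The residual $\rho=f_0-P_qf_0$ satisfies $\|\rho\|\lesssim h^\alpha$ and $\|E_0\rho\|\lesssim\delta_s\log n$.*

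*Proof.* Let $\rho^0=f_0-Pf_0$, so that $\rho=\rho^0-P_q\rho^0$. The first bound follows from $\|\rho^0\|\lesssim h^\alpha$.

By (2), every block that appears in $\Delta_y\rho^0$ has $2^{-\alpha|\mathbf l|_\infty}<\delta_s2^{\beta y}$ and $|\mathbf l|_\infty\ge y$. Hence
$$\|\Delta_y\rho^0\|\lesssim\min(\delta_s2^{\beta y},2^{-\alpha y}).\tag{D.2}$$
In particular, $\|E_0\rho^0\|\lesssim\delta_s$.

To bound $\|E_0P_q\rho^0\|$, take a unit vector $\phi\in E_0V$. Let $u\in V$ solve $P(ru)=\phi$. Then $\|u\|\lesssim1$ and
$$\langle\phi,P_q\rho^0\rangle=\langle ru,\rho^0\rangle=\sum_y\langle\Delta_y(ru),\Delta_y\rho^0\rangle .$$
By (D.2), it suffices to show that $\|(\mathrm{Id}-E_l)(ru)\|\lesssim2^{-\beta l}$. This is trivial for $\beta=0$, so let $\beta'=\beta\wedge1>0$.

Put $t_l=\|(\mathrm{Id}-E_l)(rE_lu)\|$. The function $v=(\mathrm{Id}-E_l)u$ lies in $V$ and is orthogonal to $\phi$. Thus $\langle rv,v\rangle=-\langle rE_lu,v\rangle$, which gives $\|v\|\lesssim t_l$. So it is enough to prove $t_l\lesssim2^{-\beta l}$.

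For $k\le l$, we have
$$\|(\mathrm{Id}-E_l)(r\Delta_ku)\|\lesssim2^{-\beta'k}\,2^{-\beta(l-k)}\,\|\Delta_ku\|.$$
To see this, fix $x_S$ and a dyadic cube of level $k$ in $x_{S^c}$. There $\Delta_ku$ is a polynomial, and we may subtract from $r$ its value at the centre. After rescaling to the unit cube, the remainder of $r$ has $\mathcal H^\beta$ norm $O(2^{-\beta'k})$. All norms on the polynomials are equivalent, so Taylor approximation on the cubes of level $l$ gives the bound.

Since $\|\Delta_ku\|\lesssim t_{k-1}$ for $k\ge1$, summing over $k\le l$ gives
$$2^{\beta l}t_l\le C+C\sum_{k<l}2^{-\beta'k}\,2^{\beta k}t_k .$$
The discrete Gronwall inequality yields $t_l\lesssim2^{-\beta l}$. ∎

### D.3 Bias of the empirical projection

Let $\mathsf P^E$ denote the least squares projection, in $\|\cdot\|_n$, onto a subspace $E$. Put $\tilde f=\mathsf P^Vf_0$, so that $\tilde f-f_0=\mathsf P^V\rho-\rho$.

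The residual $\rho$ is orthogonal to $V$ in $L_2(q)$. Thus, for an $L_2(q)$-orthonormal basis $(\phi_a)$ of $V$,
$$\mathbb E\,\mathbb I_\Omega\|\mathsf P^V\rho\|_\nu^2\lesssim\sum_a\mathbb E\{\mu_n(\phi_a\rho)\}^2\lesssim\frac{N_Vh^{2\alpha}}n\lesssim(\log n)^dh^{2\alpha+2\beta}.$$
Next, $\|\rho_S\|_\nu\le\|\prod_{j\notin S}\nu_j\rho\|_\nu$. Expanding the square as in Lemma A.1(a) gives
$$\mathbb E\|\rho_S\|_\nu^2\lesssim\|E_0\rho\|^2+\|\rho\|^2/n.$$
With Lemma D.1, we conclude that for every $k\le d$,
$$\mathbb E\,\mathbb I_\Omega\|\tilde f_{[k]}-f_{0,[k]}\|_\nu^2\lesssim(\log n)^d\delta_k^2.\tag{D.3}$$

For the plain prior, $\mathsf P^Uf_0=\tilde f$. For the adjusted prior, the construction ensures that $\mathcal R_k\subseteq U\subseteq\mathcal M_k$. The function $\mathsf P^{\mathcal M_k}f_0-\mathsf P^Uf_0$ lies in $\mathcal M_k$ and is orthogonal to $\mathcal R_k$, so its part of order $k$ vanishes. Also $\mathsf P^{\mathcal M_k}f_0=\mathsf P^{\mathcal M_k}\tilde f$. Therefore, on $\Omega$,
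$$\|(\mathsf P^Uf_0-\tilde f)_{[k]}\|_\nu\lesssim\|\mathsf P^{\mathcal M_k}\tilde f-\tilde f\|_n\lesssim\sum_{j\le k}\operatorname{dist}_\nu(\tilde f_{[j]},V_j^0)\lesssim\sum_{j\le k}\big(\delta_j+\|\tilde f_{[j]}-f_{0,[j]}\|_\nu\big).$$
So, for both priors, (D.3) holds with $\mathsf P^Uf_0$ in place of $\tilde f$.

### D.4 The posterior

Let $\hat G$ be the empirical Gram matrix of a Lebesgue-orthonormal basis of $U$. Given the design, a posterior draw is Gaussian. Its mean is $(n\hat G+\mathrm{Id})^{-1}n\hat G\,\mathsf P^Uf_0$, and its covariance is at most $2(n\hat G+\mathrm{Id})^{-1}$.

The mean has norm at most $F\sqrt n$. So the conditional second moment of $\|f\|_\infty$ is polynomially bounded, and $\Omega^c$ contributes negligibly to all the expectations in the theorem. On $\Omega$,
$$f=\mathsf P^Uf_0+O(1/n)+\zeta,$$
where $\zeta$ is a centred Gaussian element of $U$ with covariance at most $(C/n)\,\mathrm{Id}$.

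The map $\zeta\mapsto\zeta_{[k]}$ has bounded norm and rank $\dim U_k$. Hence $\mathbb E\,\mathbb I_\Omega\|\zeta_{[k]}\|_\nu^2\lesssim(\log n)^d\epsilon_{n,k}^2$ by (D.1). Combining this with Section D.3 gives
$$\mathbb E\|f_S-f_{0,S}\|_\nu^2\lesssim(\log n)^d\delta_s^2,$$
which is the componentwise claim.

Finally, $\bigoplus_kV_k^0\subseteq U$ contains a function within $O(\epsilon_n)$ of $f_0$ in the supremum norm. So $\|\mathsf P^Uf_0-f_0\|_*\lesssim\epsilon_n$ on $\Omega$. Also on $\Omega$, $n\|\zeta\|_*^2$ is stochastically dominated by a constant times a chi-square variable with $\dim U\lesssim(\log n)^dn\epsilon_n^2$ degrees of freedom. The chi-square tail bound gives (1) with $\ell=(\log n)^d$. ∎

## References

- Brègman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14.
- Castillo, I. (2012). Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* 74.
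- Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes 56.
- Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.
- Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
- Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36.
- Hahn, P. R., Murray, J. S. and Carvalho, C. M. (2020). Bayesian regression tree models for causal inference: regularization, confounding, and heterogeneous effects. *Bayesian Anal.* 15.
- Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
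- Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.
- Linero, A. R. (2024). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *J. Amer. Statist. Assoc.* 119.
- Maleki, A. et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.
- Park, S., Kong, I. and Kim, Y. (2025). Bayesian additive regression trees for functional ANOVA model. arXiv:2509.03317.
- Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.
- Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* 4.
- Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
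- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.
- Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *Int. J. Biostat.* 2.
- Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
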